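\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kNN}{\mathsf{kNN}}
\newcommand{\kSTAT}{\mathsf{kSTAT}}
\newcommand{\IP}{\mathsf{IP}}
\newcommand{\Var}{\operatorname{Var}}

\title{$k$-Nearest Neighbor Complexity and the Precision of Anchors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-nearest neighbors representation computes a Boolean function by a vote among the $k$ labeled anchors closest to the input. DiCicco, Podolskii and Reichman showed that a large vote is powerful: inner product mod 2, which needs exponentially many anchors when $k=1$, needs only linearly many when $k$ is free. Their constructions use either anchors of growing precision or Boolean anchors in a larger dimension. We ask how much of these two resources the vote needs.

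The answer is a threshold. For every $k$, a rule with $m$ anchors in $\{0,\frac1q,\dots,1\}^d$ has sign-rank at most $(2mD)^{O(D)}$, where $D=(q^2d)^{2/3}$. Inner product on $2n$ variables therefore needs $2^{n^{\Omega(1)}}$ anchors, whatever $k$ is, when $q^2d\le n^{3/2-\epsilon}$. Conversely, we construct representations of polynomial size with $q^2d=O(n^{3/2})$. Thus the critical precision in linear dimension is $\frac14\log_2 n$ bits per coordinate, and the critical dimension for Boolean anchors is $n^{3/2}$. The construction also shows that the exponent $2/3$ is optimal.
\end{abstract}

\section{Introduction}

A nearest neighbor classifier stores labeled points, called anchors. Its cost depends on how many anchors it stores, how many coordinates each has, and how many bits each coordinate takes. Nearest neighbor complexity, introduced by Hajnal, Liu and Tur\'an \cite{HLT}, counts the anchors needed to compute a Boolean function exactly.

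For this count, the number $k$ of voting neighbors matters a great deal. DiCicco, Podolskii and Reichman \cite{DPR} proved that inner product mod 2 ($\IP$) needs $2^{\Omega(n/k)}$ anchors, yet has a representation with $O(n)$ anchors when $k=2n+1$. More generally, they showed that unrestricted $k$ simulates $\mathsf{SYM}\circ\mathsf{AND}$ circuits. It also simulates $\mathsf{SYM}\circ\mathsf{MAJ}$ circuits, with Boolean anchors, in the \emph{closure} of the model, where variables may be repeated and constants appended. They presented these simulations as a barrier to lower bounds for arbitrary $k$.

Both simulations spend the other two resources. For $\IP$, the first uses coordinates with denominator $8n$, and the second repeats every variable $\Omega(n)$ times. The classes of \cite{DPR} do not record these costs. This suggests a question:
\begin{quote}
\emph{How much precision, or how many coordinates, must the anchors have before a large vote becomes powerful?}
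\end{quote}

\paragraph{Our results}
We consider anchors in the grid $\{0,\frac1q,\dots,1\}^d$, with no restriction on $k$. Precision and dimension turn out to matter through the single quantity $q^2d$.

First, we prove that a rule with $m$ such anchors has sign-rank at most $(2mD)^{O(D)}$, where $D=(q^2d)^{2/3}$ (Theorem~\ref{th:signrank}). The bound that follows from \cite{DPR} is $m^k$, which is vacuous for $k\ge d$. Ours does not involve $k$. It gives lower bounds of $2^{n^{\Omega(1)}}$ anchors, for $\IP$ and for a function in $\mathsf{AC}^0$, whenever $q^2d\le n^{3/2-\epsilon}$. These hold even if the two halves of the input are first recoded by arbitrary maps.

Next, we show that $n^{3/2}$ is the true threshold. Every function of $\langle\vec x,\vec y\rangle$ has an explicit representation of polynomial size with $q^2d=O(n^{3/2})$. Below the threshold, the logarithm of the number of anchors for $\IP$ is polynomially related to $n^{3/2}/(q^2d)$, up to logarithms (Theorem~\ref{th:threshold}). The same threshold holds without the closure if twelve coordinates may leave $[0,1]$ (Theorem~\ref{th:native}). It also holds for the class $\kSTAT$ of \cite{DPR} (Appendix~\ref{sec:ties}). The table summarizes the results for $\IP$.

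\begin{center}
\begin{tabular}{l|ccc}
Resource & Used in \cite{DPR} & $\mathrm{poly}(n)$ size & $2^{n^{\Omega(1)}}$ size\\ \hline
Bits per coordinate, dimension $O(n)$ & $\log n+O(1)$ & $\frac14\log n$ & $(\frac14-\epsilon)\log n$\\
Dimension, Boolean anchors & $\Omega(n^2)$ & $O(n^{3/2})$ & $n^{3/2-\epsilon}$\\
Coefficients of variables in $\kSTAT$ & $\Omega(n)$ & $O(n^{1/2})$ & $n^{1/2-\epsilon}$
\end{tabular}
\end{center}

\paragraph{Related work}
The closest work is \cite{DPR}, whose definitions we use. The link between nearest neighbors and sign-rank comes from \cite{HP,HLT}. For an explicit function and unrestricted $k$, the best published lower bound we know is the linear bound for $\IP$ in \cite{HLT}. That bound allows arbitrary real anchors, which ours does not. Counting gives exponential bounds for all $k$, but for random functions \cite{HLT,Anthony}.

The precision of anchors has been studied for $k=1$. Kilic, Sima and Bruck treat symmetric functions \cite{KSB23} and threshold functions \cite{KSB24}, and Redina \cite{Redina} treats local modifications of a function.

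Our proofs use several known ideas. Lemma~\ref{lem:cover} is Maurey's sampling argument \cite{Pisier}, with the samples fixed in advance as in \cite{Newman91}. Proving a sign-representation by clearing the denominators of a rational function follows Beigel, Reingold and Spielman \cite{BRS}. In the construction, canceling pairs of anchors and a ladder of constant distances are taken from \cite[Theorems 6 and 7]{DPR}. Reading a norm from the spread of random projections is familiar from streaming algorithms \cite{AMS,Indyk}. The additional step here makes that reading exact, so that exactly $k$ anchors lie in the relevant ball on every input.

\paragraph{Organization}
Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:lower} proves the sign-rank bound. Section~\ref{sec:upper} gives the construction and locates the threshold. Appendix~\ref{sec:proofs} contains two deferred proofs, and Appendix~\ref{sec:ties} treats $\kSTAT$ and other conventions for ties.

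\section{Preliminaries}
\label{sec:prelim}

Our notation is as follows.

\medskip
\begin{tabular}{|l}
Vectors are bold, and $\log$ has base 2.\\
$\Delta(\vec u,\vec p)=\|\vec u-\vec p\|_2^2$, and $\ind[\cdot]$ is the indicator of a condition.\\
$\IP_n(\vec x,\vec y)=\langle\vec x,\vec y\rangle \bmod 2$ for $\vec x,\vec y\in\{0,1\}^n$.\\
A \emph{form} is a function $L(\vec u)=\langle\vec a,\vec u\rangle+c$. It is \emph{integral} if $\vec a$ and $c$ are.\\
The \emph{slope} of $L$ is $\max_j|a_j|$. The constant term is not counted.
\end{tabular}

\subsection{Representations}

\begin{definition}[following {\cite[Definition 3]{DPR}}]
\label{def:vote}
Let $L_1,\dots,L_m$ be forms on $\{0,1\}^d$, not necessarily distinct, with labels $\sigma_i\in\{\pm1\}$, and let $1\le k\le m$. Their \emph{$k$-vote} is the Boolean function that equals 1 at $\vec u$ exactly when some $A\subseteq[m]$ satisfies
\begin{enumerate}
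\item $|A|=k$, and $L_i(\vec u)<L_j(\vec u)$ for all $i\in A$ and $j\notin A$;
\item $\sum_{i\in A}\sigma_i\ge0$.
\end{enumerate}
The vote is \emph{tie-free} if at every input some $A$ satisfies the first condition. A \emph{$\kNN$ rule} is the $k$-vote of the forms $\Delta(\cdot,\vec p_i)$ for distinct labeled anchors $\vec p_1,\dots,\vec p_m\in\mathbb R^d$.
\end{definition}

Distances are indeed forms, because for Boolean $\vec u$
\begin{equation}
\label{eq:distance}
\Delta(\vec u,\vec p)=\sum_j(1-2p_j)u_j+\|\vec p\|_2^2 .
\end{equation}
The definition in \cite{HLT} admits only tie-free rules, so our lower bounds apply to it as well. Our constructions are tie-free on all inputs of the function represented.

The next definition is the closure of \cite{DPR} with its costs recorded.

\begin{definition}
Let $q,d$ be positive integers. A \emph{$(q,d)$-representation} of a Boolean function $f$ consists of a $\kNN$ rule $F$, for any $k$, with anchors in $\{0,\frac1q,\dots,1\}^d$, and a substitution $v$ with $f=F\circ v$. Each of the $d$ coordinates of $v$ is a variable of $f$ or a Boolean constant. We write $m_{q,d}(f)$ for the least number of anchors in such a representation.
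\end{definition}

Anchors are Boolean when $q=1$, and have $b$ bits after the binary point when $q=2^b$. Appending zero coordinates shows that $m_{q,d}(f)$ is non-increasing in $d$. By \eqref{eq:distance}, $q^2\Delta(\cdot,\vec p)$ is an integral form of slope at most $q^2$ for every grid point $\vec p$.

\subsection{Sign-rank}

\begin{definition}
The \emph{sign-rank} of $f:X\times Y\to\{0,1\}$ is the least rank of a real $X\times Y$ matrix that is positive where $f=1$ and negative where $f=0$.
\end{definition}

Deleting or repeating rows and columns does not increase sign-rank. If $X\times Y$ is partitioned into rectangles, the sign-rank is at most the sum of the sign-ranks on the rectangles: extend each matrix by zeros and add. The rank of an entrywise product of matrices is at most the product of their ranks.

We use two known lower bounds. The sign-rank of $\IP_n$ is at least $2^{n/2}$ \cite{Forster}. For every $\gamma>0$, there is an explicit function on $\{0,1\}^n\times\{0,1\}^n$ in $\mathsf{AC}^0$ with sign-rank $2^{\Omega(n^{1-\gamma})}$ \cite{SW}.

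\section{$\kNN$ vs.\ sign-rank}
\label{sec:lower}

In this section we bound the sign-rank of a vote independently of $k$.

\begin{theorem}
\label{th:signrank}
Let $F$ be the $k$-vote of $m$ integral forms on $\{0,1\}^d$ of slope at most $W$, where $W\ge1$. Put $D=(Wd)^{2/3}$. For every partition of the variables into two parts, the sign-rank of $F$ is at most
\[
(2mD)^{O(D)},
\]
with an absolute constant in the exponent. In particular, this holds with $D=(q^2d)^{2/3}$ for every $\kNN$ rule with $m$ anchors in $\{0,\frac1q,\dots,1\}^d$.
\end{theorem}

We first cut the matrix into rectangles on which the $k$'th smallest form takes only $O(D)$ values. On each rectangle, a rational function then selects the right value. The exponent $2/3$ balances the costs of these two steps.

\begin{lemma}
\label{lem:cover}
Let $1\le d'\le d$ and $\vec a_1,\dots,\vec a_m\in[-W,W]^{d'}$. Then $\{0,1\}^{d'}$ can be partitioned into $(2m)^{O(D)}$ classes so that $|\langle\vec a_i,\vec u-\vec u'\rangle|\le2D$ for all $i$ whenever $\vec u,\vec u'$ lie in the same class.
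\end{lemma}

\begin{proof}
Let $s=\lceil2D\ln(4m)\rceil$. Call a sequence $J=(j_1,\dots,j_s)\in[d']^s$ \emph{good} for $\vec u$ if
\[
\Big|\langle\vec a_i,\vec u\rangle-\frac{d'}{s}\sum_{l=1}^s a_{i,j_l}u_{j_l}\Big|\le D\qquad\text{for all } i\in[m].
\]
For uniformly random $J$, the variables $d'a_{i,j_l}u_{j_l}$ are independent, lie in $[-Wd,Wd]$, and have mean $\langle\vec a_i,\vec u\rangle$. Since $(Wd)^2=D^3$, Hoeffding's inequality shows that $J$ fails to be good with probability at most $2m\,e^{-s/(2D)}\le\frac12$. By a union bound over $\vec u$, there are $d+1$ sequences such that one of them is good for each $\vec u$.

Classify $\vec u$ by the first of these sequences that is good for it, together with the $s$ bits of $\vec u$ that this sequence reads. Two vectors in one class have the same estimates, which gives the bound $2D$. There are at most $(d+1)2^s$ classes. This is $(2m)^{O(D)}$ because $d\le D^{3/2}$.
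\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:signrank}]
We may assume that both parts are non-empty. Apply Lemma~\ref{lem:cover} to each part, using the coefficients of the forms on that part. This partitions the inputs into $(2m)^{O(D)}$ rectangles, so it suffices to bound the sign-rank on one of them.

Between any two points of the rectangle, every form changes by at most $4D$. The same is then true of $\tau$, the $k$'th smallest of $L_1,\dots,L_m$. As $\tau$ is an integer, it takes its values in a set $I$ with $|I|\le4D+1$. For an integer $t$, define two matrices on the rectangle by
\[
C_t=\sum_{i=1}^m\ind[L_i\le t],\qquad V_t=\sum_{i=1}^m\sigma_i\ind[L_i\le t].
\]
The row variables contribute at most $2D+1$ different integers to $L_i$, so $\ind[L_i\le t]$ has at most $2D+1$ distinct rows. Hence $C_t-k$ and $2V_t+1$ have rank at most $R=m(2D+1)+1$.

A set satisfying the first condition of Definition~\ref{def:vote} must equal $\{i:L_i\le\tau\}$. Conversely, $\{i:L_i\le t\}$ satisfies that condition whenever $C_t=k$. Therefore
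\[
F=1\iff C_t=k\text{ and }V_t\ge0\text{ for some }t\in I.
\]
Moreover, at a fixed input, all $t$ with $C_t=k$ give the same set and so the same $V_t$.

Put $H=4|I|(2m+1)$ and consider, with all operations entrywise,
\[
Q=\sum_{t\in I}\frac{2V_t+1}{1+H(C_t-k)^2}-\frac12 .
\]
The terms with $C_t\ne k$ contribute less than $\frac14$ in total absolute value. If $F=1$, there is a term with $C_t=k$, and all such terms are at least 1, so $Q>0$. If $F=0$, any such terms are at most $-1$, so $Q<0$.

Multiplying $Q$ by $\prod_{t\in I}(1+H(C_t-k)^2)$ preserves its signs. The result is a sum of $|I|+1$ entrywise products, each of $|I|$ matrices of rank at most $R^2+1$. Its rank is at most $(|I|+1)(R^2+1)^{|I|}=(2mD)^{O(D)}$.
\end{proof}

\begin{corollary}
\label{cor:lower}
If $f(\vec x,\vec y)$ has sign-rank $2^S$ and $D=(q^2d)^{2/3}$, then
\[
\log m_{q,d}(f)\ge\Omega(S/D)-\log(2D).
\]
In particular, fix $\epsilon>0$ and suppose $q^2d\le n^{3/2-\epsilon}$. Then $\IP_n$ needs $2^{\Omega(n^{2\epsilon/3})}$ anchors, and an explicit function in $\mathsf{AC}^0$ needs $2^{\Omega(n^{\epsilon/3})}$ anchors.
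\end{corollary}

\begin{proof}
Let $f=F\circ v$. Put the coordinates that copy a variable of $\vec x$ in one part and all others in the second. The matrix of $f$ is obtained from that of $F$ by deleting and repeating rows and columns, so $2^S\le(2mD)^{O(D)}$. For the last statement, use $D\le n^{1-2\epsilon/3}$ and the bounds of \cite{Forster} and \cite{SW}, the latter with $\gamma=\epsilon/3$.
\end{proof}

By comparison, every polynomial-size CNF has a polynomial-size representation of constant precision, already with $k=1$ \cite[Theorem 9]{DPR}.

\begin{remark}
The proof applies whenever $f(\vec x,\vec y)=F(\varphi(\vec x),\psi(\vec y))$, where $\varphi,\psi$ are \emph{arbitrary} maps producing $d$ bits in total. It also applies to anchors whose coordinates are multiples of $1/q$ in $[-c,c]$, with $W=(2c+1)q^2$. It does use the common denominator $q$. It therefore does not cover the resolution measure of \cite{KSB23}, which lets each coordinate have its own denominator.
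\end{remark}

\section{A threshold for the $\kNN$ complexity of inner product}
\label{sec:upper}

We now show that Corollary~\ref{cor:lower} stops at the right place. We construct suitable forms and then realize them as distances. Throughout, $n$ is sufficiently large.

\subsection{A vote with small slopes}

\begin{theorem}
\label{th:forms}
Let $g:\{0,\dots,n\}\to\{0,1\}$ and let $1\le W\le n$ be an integer. Then $g(\langle\vec x,\vec y\rangle)$ is a tie-free $k$-vote of $m=n^{O(1+n/W^2)}$ forms of the shape
\begin{equation}
\label{eq:shape}
2W\sum_{i=1}^n a_i(x_i+y_i)+c,\qquad a_i\in\{-1,0,1\},\quad c\in\mathbb Z,\quad |c|\le24nW.
\end{equation}
If $W^2\ge2n$, then $m=O(n^4W^3)$ suffices. The number $k$ is odd, and only the labels depend on $g$.
\end{theorem}

In \cite{DPR}, each pair with $x_i=y_i=1$ moves a form across a whole ladder of $n+1$ constants. This takes slope $\Omega(n)$. We instead let $h=\langle\vec x,\vec y\rangle$ control the \emph{spread} of a large cloud of forms. Put
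\[
w_i=2x_i+2y_i-1,\qquad \ell_{\vec a}=\sum_{i=1}^n a_iw_i\quad\text{for }\vec a\in\{\pm1\}^n .
\]
Exactly $h$ of the numbers $|w_i|$ equal 3, and the rest equal 1. For uniform $\vec a$, the distribution of $\ell_{\vec a}$ therefore depends only on $h$. It is symmetric with variance $n+8h$. Raising $h$ by one raises the standard deviation of $W\ell_{\vec a}$ by $\Theta(W/\sqrt n)$. For $W$ of order $\sqrt n$, this can move a quantile of the cloud by one step of the ladder.

To make this exact, we use a polynomial counting function. For an odd integer $\lambda\ge3$, let
\[
G(t,h)=\E_{\vec a}\,(t-W\ell_{\vec a})^\lambda .
\]

\begin{lemma}
\label{lem:growth}
Put $t_h=t_0-h$. The sequence $G(t_h,h)$, for $h=0,\dots,n$, is strictly increasing in each of the following cases:
\begin{enumerate}
\item[(i)] $W^2\ge2n$, $\lambda=3$ and $t_0=3n$;
\item[(ii)] $1\le W\le n$, $\lambda=2\lceil21n/W^2\rceil+1$ and $t_0=20n$.
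\end{enumerate}
\end{lemma}

\begin{proof}
In case (i), $G(t,h)=t^3+3tW^2(n+8h)$. Let $h<n$ and $t=t_{h+1}\in[2n,3n-1]$. Then
\begin{align*}
G(t,h+1)-G(t+1,h)&=24tW^2-3W^2(n+8h)-(3t^2+3t+1)\\
&\ge48nW^2-27nW^2-27n^2>0 .
\end{align*}
Case (ii) is proved in Appendix~\ref{sec:proofs}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:forms}]
Take $\lambda$ and $t_0$ from Lemma~\ref{lem:growth}, using case (i) when it applies. Let $\mathcal A$ be a multiset of vectors in $\{\pm1\}^n$ whose uniform distribution is $\lambda$-wise independent. Averaging $(t-W\ell_{\vec a})^\lambda$ over $\mathcal A$ then gives exactly $G(t,h)$. We can take $|\mathcal A|\le(2n)^\lambda$: evaluate each polynomial of degree less than $\lambda$ over $\mathbb F_{2^{\lceil\log n\rceil}}$ at $n$ points and keep one bit of each value. For $\lambda=3$ we can take $|\mathcal A|\le4n$, using the rows of a Hadamard matrix and their negatives, restricted to $n$ columns.

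\emph{The cloud.} Let $B=23nW$. For each $\vec a\in\mathcal A$ and each integer $j\in[-B,B]$, take
\[
2\big(j^\lambda-(j-1)^\lambda\big)\text{ copies of the form }W\ell_{\vec a}+j,
\]
half with each label. This number is positive because $\lambda$ is odd. Let $t\in[0,20n]$ be an integer. Since $|\ell_{\vec a}|\le3n$, we have $|t-W\ell_{\vec a}|\le B$. By telescoping, the number of cloud forms with value at most $t$ is
\[
\sum_{\vec a\in\mathcal A}2\big((t-W\ell_{\vec a})^\lambda+(B+1)^\lambda\big)
=2|\mathcal A|\big(G(t,h)+(B+1)^\lambda\big).
\]
This is an even integer that depends on the input only through $h$. The labels of these forms sum to zero. Write $K_h$ for the count at $t=t_h$. By Lemma~\ref{lem:growth}, $K_0<K_1<\dots<K_n$.

\emph{The ladder.} Let $s_h=2g(h)-1$. Add one copy of the constant form $t_n$, with label $s_n$. For each $h<n$, add $K_{h+1}-K_h$ copies of the constant form $t_h$, with labels summing to $s_h-s_{h+1}$. This is possible because the number of copies is even and positive, while $s_h-s_{h+1}\in\{-2,0,2\}$. Set $k=K_n+1$.

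\emph{Correctness.} Consider an input with inner product $h$. The ladder forms of value at most $t_h$ are the copies of $t_h,\dots,t_n$. The total number of forms of value at most $t_h$ is therefore
\[
K_h+\sum_{j=h}^{n-1}(K_{j+1}-K_j)+1=k .
\]
All other forms are strictly larger, so the vote is tie-free. The labels of these $k$ forms sum to $\sum_{j=h}^{n-1}(s_j-s_{j+1})+s_n=s_h$, so the output is $g(h)$.

All forms have the shape \eqref{eq:shape}. The cloud has at most $4|\mathcal A|(B+1)^\lambda$ forms, and the ladder has at most one more than the cloud. This gives both bounds on $m$.
\end{proof}

\subsection{From forms to anchors}

A slope of order $W$ can be paid for with repetition, with precision, or with a mixture of the two.

\begin{lemma}
\label{lem:closure}
Let $W=q^2r$ for positive integers $q,r$. Any $k$-vote of $m$ forms of the shape \eqref{eq:shape} has a $(q,d)$-representation with $m$ anchors, where $d=56nr+4+2\lceil\log m\rceil$.
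\end{lemma}

\begin{proof}
The substitution repeats each of the $2n$ variables $2r$ times and sets all other coordinates to 0. The anchor for a form $L$ as in \eqref{eq:shape} has three parts.

On the copies of $x_i$, and likewise of $y_i$, it has $r(1+a_i)$ zeros and $r(1-a_i)$ ones. These coordinates contribute $L-c+2W\sum_i(1-a_i)$ to $q^2\Delta$.

Next, let $\nu=c+28nW-2W\sum_i(1-a_i)$, an integer in $[0,52nW]$. By Lagrange's four-square theorem, $\nu=q^2z+v_1^2+\dots+v_4^2$ with integers $0\le z\le52nr$ and $0\le v_j<q$. On $52nr+4$ constant coordinates, the anchor has $z$ ones, the four values $v_j/q$, and zeros elsewhere. These contribute $\nu$.

The last $2\lceil\log m\rceil$ coordinates hold the index of the form in binary, followed by its complement. This makes the anchors distinct and contributes $q^2\lceil\log m\rceil$.

In total, $q^2\Delta=L+28nW+q^2\lceil\log m\rceil$. The distances are thus ordered exactly as the forms are.
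\end{proof}

\begin{theorem}
\label{th:threshold}
Let $1\le q\le n^{1/4}$ and $d\ge64n$, and put $\rho=n^{3/2}/(q^2d)$. Then
\[
\Omega(\rho^{2/3})-O(\log n)\ \le\ \log m_{q,d}(\IP_n)\ \le\ O\big((1+\rho^2)\log n\big).
\]
In particular, polynomially many anchors suffice if $q^2d=\Omega(n^{3/2})$, and they suffice only if $q^2d=\Omega\big((n/\log n)^{3/2}\big)$. The upper bound holds for every function of $\langle\vec x,\vec y\rangle$.
\end{theorem}

\begin{proof}
The lower bound is trivial for $\rho<1$. Otherwise it is Corollary~\ref{cor:lower} with $S\ge n/2$ and $D=n/\rho^{2/3}\le n$.

For the upper bound, let $r=\min\{\lfloor d/(64n)\rfloor,\lceil\sqrt n/q^2\rceil\}$ and $W=q^2r$. Then $1\le W\le2\sqrt n$ and $n/W^2=O(1+\rho^2)$. Theorem~\ref{th:forms} gives a vote of $m=n^{O(1+\rho^2)}$ forms. If $m\le4^n$, Lemma~\ref{lem:closure} realizes it in dimension at most $56nr+4+4n\le d$. If $m>4^n$, use all $4^n$ inputs as anchors, with $k=1$.
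\end{proof}

It follows that the exponent $2/3$ in Theorem~\ref{th:signrank} cannot be lowered.

\begin{corollary}
The largest sign-rank of a $\kNN$ rule on $\{0,1\}^d$ with at most $d^4$ Boolean anchors, over all $k$ and all partitions of the variables, lies between $2^{\Omega(d^{2/3})}$ and $2^{O(d^{2/3}\log d)}$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{th:signrank}. For the lower bound, use Theorem~\ref{th:forms} and Lemma~\ref{lem:closure} with $q=1$ and $W=\lceil\sqrt{2n}\rceil$. They represent $\IP_n$ by $O(n^{11/2})$ Boolean anchors in dimension $O(n^{3/2})$. Choose $n=\Theta(d^{2/3})$ so that this dimension is at most $d$. The rule has $O(d^{11/3})$ anchors and sign-rank at least $2^{n/2}$.
\end{proof}

\subsection{The threshold without the closure}

The constant coordinates in Lemma~\ref{lem:closure} can be replaced by twelve input coordinates on which the anchors take large values. This gives a statement about $\IP_n$ on its own $2n$ variables, proved in Appendix~\ref{sec:proofs}.

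\begin{theorem}
\label{th:native}
Let $1\le b\le\frac14\log n$ be an integer, and put $\delta=\frac14\log n-b$. Consider $\kNN$ rules on $\{0,1\}^{2n}$, for any $k$, whose anchor coordinates are multiples of $2^{-b}$ and lie in $[0,1]$ outside one common set of twelve positions. The least number $m$ of anchors in such a rule for $\IP_n$ satisfies
\[
\Omega(2^{4\delta/3})-O(\log n)\ \le\ \log m\ \le\ O(2^{4\delta}\log n).
\]
The upper bound is achieved by a tie-free rule.
\end{theorem}

Thus $\lfloor\frac14\log n\rfloor$ bits give polynomial size. Once more than $\log\log n$ of these bits are missing, the number of anchors is doubly exponential in the number missing.

\section{Conclusion}

A vote among polynomially many anchors can compute inner product once $q^2d$ reaches $n^{3/2}$, and not appreciably earlier. Below that point, sign-rank gives lower bounds for every $k$, so the simulations of \cite{DPR} are no obstacle there.

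Three questions remain. Theorem~\ref{th:threshold} locates the threshold but leaves the exponent of $\rho$ between $2/3$ and $2$. We do not know whether the upper bound in Theorem~\ref{th:native} needs its twelve large coordinates. Finally, is there an explicit function that needs superpolynomially many anchors, for every $k$, when $q^2d=n^{3/2+\epsilon}$? Our construction shows that high sign-rank alone will not give one.

\appendix

\section{Omitted proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:growth}(ii)}

We need a standard moment inequality, which we prove for completeness.

\begin{lemma}
\label{lem:moment}
Let $X=\sum_i c_ia_i$, where the $a_i$ are independent uniform signs. For every polynomial $P$ with non-negative coefficients,
\[
0\le\E[XP(X)]\le\Var(X)\,\E[P'(X)].
\]
\end{lemma}

\begin{proof}
It suffices to treat $P(X)=X^j$. For even $j$, both expectations vanish. For odd $j$, the first inequality is clear. Put $Y_i=X-c_ia_i$. Using $\binom jl\le j\binom{j-1}{l-1}$,
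\begin{align*}
\E X^{j+1}=\sum_i\E[c_ia_i(Y_i+c_ia_i)^j]
&=\sum_i\sum_{l\text{ odd}}\binom jl c_i^{l+1}\,\E Y_i^{j-l}\\
&\le j\sum_i c_i^2\sum_{l\text{ odd}}\binom{j-1}{l-1}c_i^{l-1}\,\E Y_i^{j-l}
=j\Var(X)\,\E X^{j-1}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}(ii)]
Fix $h<n$ and let $t=t_{h+1}\in[19n,20n-1]$. Passing from $h$ to $h+1$ changes one $|w_i|$ from 1 to 3. Let $X$ be the contribution of the other $n-1$ indices to $-W\ell_{\vec a}$, so that $\Var(X)\le9nW^2$. Put $\mu_j(s)=\E(s+X)^j$ and $\Phi=\mu_\lambda$. These are polynomials in $s$ with non-negative coefficients. In particular, $\Phi'$ is positive and increasing for $s>0$. Since $t-3W>0$,
\begin{align}
2\big(G(t,h+1)-G(t+1,h)\big)
&=\big[\Phi(t+3W)-\Phi(t+1+W)\big]-\big[\Phi(t+1-W)-\Phi(t-3W)\big]\notag\\
&\ge(2W-1)\,\Phi'(t+1+W)-(2W+1)\,\Phi'(t+1-W).\label{eq:difference}
\end{align}

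For $s>0$, we have $\mu_{j+1}=s\mu_j+\E[X(s+X)^j]$. Lemma~\ref{lem:moment} therefore gives $\mu_{\lambda-2}\ge s\mu_{\lambda-3}$ and
\[
\mu_{\lambda-1}\le s\mu_{\lambda-2}+(\lambda-2)\Var(X)\mu_{\lambda-3}
\le\Big(s+\frac{(\lambda-2)\Var(X)}{s}\Big)\mu_{\lambda-2}.
\]
As $\lambda-1\ge42n/W^2$, for $18n\le s\le21n$ we obtain
\[
\frac{\Phi'(s)}{\Phi''(s)}=\frac{\mu_{\lambda-1}}{(\lambda-1)\mu_{\lambda-2}}
\le\frac{s}{\lambda-1}+\frac{9nW^2}{s}\le W^2 .
\]
This range contains $[t+1-W,\,t+1+W]$. Integrating $(\ln\Phi')'\ge W^{-2}$ over that interval yields
\[
\frac{\Phi'(t+1+W)}{\Phi'(t+1-W)}\ge e^{2/W}>1+\frac2W\ge\frac{2W+1}{2W-1}.
\]
Hence \eqref{eq:difference} is positive.
\end{proof}

\subsection{Proof of Theorem~\ref{th:native}}

\begin{proof}
Let $q=2^b$. For the lower bound, set $x_i=y_i=0$ in each pair that contains an exceptional position. What remains is inner product on at least $n-12$ pairs, computed by a vote of integral forms of slope at most $q^2$. Theorem~\ref{th:signrank} applies with $D\le(2nq^2)^{2/3}=O(n2^{-4\delta/3})$, and the bound follows from \cite{Forster}.

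For the upper bound, let $n'=n-6$ and $W=q^2/4$. Call the twelve bits of the last six pairs the \emph{address}. For each address $\vec\alpha$, the restriction of $\IP_n$ is $\IP_{n'}$ or its negation. Theorem~\ref{th:forms} represents it by $m'=n^{O(2^{4\delta})}$ forms. The forms and $k$ are the same for all addresses, and only the labels differ. We create one anchor for each address and each form.

Let $U=57n'W+4m'$. The $U^4$ integer points of $[U,2U)^4$ have fewer than $16U^2$ different squared norms. Hence at least $m'$ of them have the same squared norm $T$. Assign a different one of these points to each form, as its \emph{tag}.

Fix an address $\vec\alpha$ and a form $L$ as in \eqref{eq:shape}. For $i\le n'$, the anchor has the value $(1-a_i)/2$ in positions $x_i$ and $y_i$. By \eqref{eq:distance}, these positions contribute $2(L-c)+2W\sum_i(1-a_i)^2$ to $q^2\Delta$. Write the integer
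\[
\nu=c+28n'W-W\sum_i(1-a_i)^2\in[0,52n'W]
\]
as $v_1^2+\dots+v_4^2$. Let $z_1,\dots,z_{12}$ be the eight numbers $2U\pm v_j$ followed by the four entries of the tag. Each $z_j$ is at least $U$, and $\sum_jz_j^2=32U^2+2\nu+T$. In the $j$'th address position, the anchor has the value $-z_j/q$ if $\alpha_j=0$, and $1+z_j/q$ if $\alpha_j=1$. The resulting $2^{12}m'$ anchors are distinct.

On an input with address $\vec\alpha$, this anchor satisfies
\[
q^2\Delta=2L+56n'W+32U^2+T .
\]
On an input with any other address, $q^2\Delta$ exceeds this expression by at least $2U$, because some $z_j^2$ is replaced by $(z_j+q)^2$. Since $|2L|\le56n'W<U$, every anchor with the correct address is strictly closer than every anchor with a wrong one. Among the former, the distances are ordered as the forms are. The rule is therefore tie-free and computes $\IP_n$.
\end{proof}

\section{Order statistics and ties}
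\label{sec:ties}

The threshold persists under other treatments of ties. Given forms $L_1,\dots,L_m$, consider two further kinds of function.
\begin{itemize}
\item A \emph{$\kSTAT$ representation} \cite[Definition 12]{DPR} splits the forms into a left and a right list. It outputs 1 when the $k_l$'th smallest value on the left is less than the $k_r$'th smallest on the right. Up to negation, this includes votes that break ties in favor of one label. It therefore includes votes that are correct however ties are broken.
\item An \emph{inclusive vote} counts the labels of all forms whose value is at most the $k$'th smallest, and outputs 1 when their sum is non-negative.
\end{itemize}

\begin{theorem}
\label{th:ties}
Let $F$ be a function of either kind, built from $m$ integral forms on $\{0,1\}^d$ of slope at most $W$, where $W\ge1$. With $D=(Wd)^{2/3}$, the sign-rank of $F$ under any partition is at most $(2mD)^{O(D\log(2m)\log(2D))}$.
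\end{theorem}

\begin{proof}
Work on one rectangle from the proof of Theorem~\ref{th:signrank}. For an inclusive vote, let $\tau$ be the $k$'th smallest value, and put $\Gamma_t=2(C_t-k)+1$ and $\Lambda_t=2V_t+1$. For $\kSTAT$, let $\tau$ be the $k_l$'th smallest value on the left, and put
\[
\Gamma_t=2\big(C_t^{\mathrm{left}}-k_l\big)+1,\qquad \Lambda_t=2\big(k_r-C_t^{\mathrm{right}}\big)-1,
\]
where the superscript names the list being counted. In both cases $\tau$ lies in a set $I$ of at most $4D+1$ integers. The matrices $\Gamma_t,\Lambda_t$ have rank $O(mD)$, and their entries are odd integers of absolute value at most $M=2m+1$. Since $\Gamma_t>0$ exactly when $\tau\le t$,
\begin{equation}
\label{eq:select}
F=\sum_{t\in I}\ind[\Gamma_t>0]\,\ind[-\Gamma_{t-1}>0]\,\ind[\Lambda_t>0].
\end{equation}

We approximate the indicators as in \cite{Newman64,BRS}. Let $l=\lceil\log(12|I|)\rceil$ and
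\[
P(z)=\prod_{j=0}^{\lfloor\log M\rfloor}(z+2^j)^{2l},\qquad S(z)=\frac{P(z)}{P(z)+P(-z)} .
\]
For $1\le z\le M$, each ratio $|z-2^j|/(z+2^j)$ is at most 1, and one of them is at most $\frac13$. Thus $0\le P(-z)\le9^{-l}P(z)$. So for $1\le|z|\le M$, the denominator of $S$ is positive, $S(z)\in[0,1]$, and $|S(z)-\ind[z>0]|\le1/(12|I|)$.

Replacing every indicator in \eqref{eq:select} by $S$ changes the sum by at most $\frac14$. Subtract $\frac12$ and clear the $3|I|$ positive denominators. The result sign-represents $F$. It is a sum of $|I|+1$ entrywise products with $3|I|$ factors each. Every factor is a polynomial of degree $O(\log(2m)\log(2D))$ applied entrywise to a matrix of rank $O(mD)$. A polynomial of degree $e$ raises rank $R$ to at most $(R+1)^e$. Summing over the rectangles gives the claim.
\end{proof}

\begin{corollary}
$\IP_n$ has a $\kSTAT$ representation with $O(n^{11/2})$ integral forms of slope $O(\sqrt n)$. For every fixed $\epsilon>0$, integral forms of slope at most $n^{1/2-\epsilon}$ require size $2^{n^{\Omega(1)}}$.
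\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{th:ties} with $D=O(n^{1-2\epsilon/3})$. For the upper bound, take the vote of Theorem~\ref{th:forms} with $W=\lceil\sqrt{2n}\rceil$. Put its positive forms on the left and its negative forms on the right, and set $k_l=k_r=(k+1)/2$. The vote is tie-free and $k$ is odd, so the majority belongs to the side whose $\frac{k+1}{2}$'th smallest value is lower.
\end{proof}

\begin{remark}
The lower bounds fail if ties are broken by a fixed order on the anchors, because such an order acts as additional precision. Take two oppositely labeled copies of each form $3-2x_i-2y_i$, add $2n+1$ ordered copies of the zero form, and let $k=2n+1$. On an input with inner product $h$, the vote is decided by the first $2(n-h)+1$ zero forms. These can be labeled to give any function of $h$. This is the construction of \cite[Theorem 7]{DPR}, with the order taking the place of its small perturbations.
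\end{remark}

\end{document}
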